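\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\IP}{{\mathbb P}}
\newcommand{\IE}{{\mathbb E}}

\title{On Popov's transience criterion for $M/G/\infty$ queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Popov showed that, in an initially empty $M/G/\infty$ queue, the lower
limit of the number of customers is almost surely a constant, given by
an integral test. We give a simpler proof, in which each of the two
bounds comes from a single inequality, obtained by splitting the
customers at a deterministic time. No zero--one law, stopping times or
induction over the states are needed. One of the two inequalities also
yields Popov's sufficient condition for the queue to stay eventually
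above a fixed fraction of its mean.
\\[.3cm]\textbf{Keywords:} infinite-server queue, recurrence,
transience, last-exit argument
\\[.3cm]\textbf{AMS 2020 subject classifications:}
60K25, 60G55
\end{abstract}

This note is about the long-time behaviour of the $M/G/\infty$ queue.
The arrival times form a Poisson process of rate $\lambda>0$ on
$(0,\infty)$, and the service times are independent copies of a random
variable $S\geq 0$, independent of the arrivals. Nobody waits, so a
customer with arrival time~$s$ and service time~$u$ is present during
$[s,s+u)$. The \emph{state}~$Y_t$ is the number of customers present
at time~$t$; thus $Y_0=0$. We assume only that $\IP[S>0]>0$, which
excludes the trivial case $Y\equiv 0$.

Call the queue \emph{transient} if $Y_t\to\infty$ a.s., and
\emph{recurrent} if a.s.\ it visits every state at arbitrarily large
times. Popov~\cite{Popov} found that a queue with $\IE S=\infty$ may
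be neither, and classified the states as follows.

\begin{theorem}[Popov]
\label{t_main}
Let
\begin{equation}
\label{def_k0}
 k_0=\min\Big\{k\in\Z_+:\int_0^\infty\big(\IE(S\wedge t)\big)^k
 e^{-\lambda\IE(S\wedge t)}\,dt=\infty\Big\},
\end{equation}
where $\min\emptyset=\infty$. Then, almost surely,
\begin{equation}
\label{eq_liminf}
 \liminf_{t\to\infty}Y_t=k_0,
\end{equation}
and every state $k\geq k_0$ is visited at arbitrarily large times.
In particular, the queue is transient if all the integrals
in~\eqref{def_k0} converge, and recurrent if the one with $k=0$
diverges.
\end{theorem}

Our aim is to simplify the proof, so let us first say what is already
known and what we borrow. The criterion for state~$0$ was obtained by
Bezborodov~\cite{Bez}, in the language of Boolean percolation, from
the fact that the queue regenerates whenever it empties. As noted
in~\cite{Popov}, it also follows from the work of Foucart and
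Yuan~\cite{FY}; a discrete version goes back to Kesten
(see~\cite[Proposition~A]{Zerner}). At the other states there is in
general no regeneration. Popov's proof starts from a zero--one law and
the expected occupation times of the states. For the lower bound
in~\eqref{eq_liminf}, an induction over the states, based on
exponential holding times, shows that occupation sets of finite
measure are bounded. For the upper bound, the queue is restarted at
successive stopping times, which bounds an occupation time by a
multiple of a geometric random variable.

From~\cite{Popov} we keep the standard Poisson description of the
queue, and the observation that discarding the customers already
present leaves a smaller, independent copy of it. We need this
observation only at integer times, and the steps just listed are
replaced by the inequalities~\eqref{eq_old} and~\eqref{eq_new} below.
The second one adapts the classical last-exit argument from the
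Chung--Fuchs recurrence theory of random walks~\cite{CF}, in the form
found in~\cite[Section~4.2]{Durrett}; monotonicity takes the place of
the triangle inequality. A related series criterion for
order-preserving Markov chains is due to Kellerer~\cite{Kellerer}
(see also~\cite[Section~2.3]{Zerner}). None of these results is
invoked in the proof.

\begin{proof}[Proof of Theorem~\ref{t_main}]
The pairs (arrival time, service time) form a Poisson process
in~$\R_+^2$ with intensity $\lambda\,ds\times\IP[S\in du]$.
Hence~$Y_t$ is a Poisson random variable with mean
\[
 m(t)=\lambda\int_0^t\IP[S>t-s]\,ds=\lambda\IE(S\wedge t).
\]
Fix $k\in\Z_+$. The function
$t\mapsto\IP[Y_t\leq k]=\sum_{i=0}^k m(t)^i e^{-m(t)}/i!$ is
nonincreasing, because~$m$ is nondecreasing, and by~\eqref{def_k0} it
is integrable exactly when $k<k_0$. So
\begin{equation}
\label{eq_series}
 \sum_{n=0}^\infty\IP[Y_n\leq k]<\infty
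 \quad\text{if and only if}\quad k<k_0.
\end{equation}
For $n\in\Z_+$, let $Y^{(n)}_t$ be the number of customers who arrive
after time~$n$ and are present at time $n+t$. The process~$Y^{(n)}$
has the same law as~$Y$, and is independent of the arrival and service
times of the customers who arrive by time~$n$.

\smallskip
\emph{Suppose that $k<k_0$.} Let~$Z_n$ be the number of customers who
arrive by time~$n$ and are still present at time $n+1$. Then
$Y_{n+1}=Z_n+Y^{(n)}_1$, with independent summands, so
\begin{equation}
\label{eq_old}
 \IP[Z_n\leq k]\,\IP[Y_1=0]\leq\IP[Y_{n+1}\leq k].
\end{equation}
Since $\IP[Y_1=0]>0$, it follows from~\eqref{eq_series} and the
Borel--Cantelli lemma that a.s.\ $Z_n>k$ for all large~$n$. But
$Y_t\geq Z_n$ for all $t\in[n,n+1]$, and so
$\liminf_{t\to\infty}Y_t>k$ a.s.

\smallskip
\emph{Suppose that $k\geq k_0$.} Fix an integer $h\geq1$, and let
\[
 A_n=\big\{Y_n\leq k\big\}\cap
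 \big\{Y^{(n)}_j>k\text{ for all integers }j\geq h\big\}.
\]
If~$A_n$ occurs and $j\geq h$, then $Y_{n+j}\geq Y^{(n)}_j>k$, so
$A_{n+j}$ does not occur. Thus at most~$h$ of the events
$A_0,A_1,\ldots$ occur. Taking expectations and using independence,
we get
\begin{equation}
\label{eq_new}
 h\geq\sum_{n=0}^\infty\IP[A_n]
 =\sum_{n=0}^\infty\IP[Y_n\leq k]\,
 \IP[Y_j>k\text{ for all integers }j\geq h].
\end{equation}
The last factor does not depend on~$n$, so by~\eqref{eq_series} it
must be zero. This holds for every~$h$, which means that a.s.\
$Y_j\leq k$ for infinitely many integers~$j$. Hence
$\liminf_{t\to\infty}Y_t\leq k$ a.s. As~$k$ was arbitrary, the two
cases together prove~\eqref{eq_liminf}.

\smallskip
Finally, the variables $Y^{(n)}_1$, $n\in\Z_+$, are i.i.d.\ Poisson
with mean $m(1)>0$, and $Y_{n+1}\geq Y^{(n)}_1$, so
$\limsup_{t\to\infty}Y_t=\infty$ a.s. If $k_0<\infty$, the queue
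therefore climbs from~$k_0$ to any given height at arbitrarily large
times. It skips no state on the way, because customers arrive one at
a time.
\end{proof}

Observe that the proof gives the same lower limit~$k_0$ when the queue
is inspected only at integer times. We refer to~\cite{Popov} for
examples with $0<k_0<\infty$.

The second result of~\cite{Popov} concerns the growth of a transient
queue. It too follows from~\eqref{eq_old}, whose derivation remains
valid when~$k$ is any real number.

\begin{theorem}[Popov]
\label{t_growth}
Let $q\in(0,1)$ and $\gamma_q=1-q+q\ln q>0$. If
\begin{equation}
\label{cond_growth}
 \int_0^\infty e^{-\gamma_q\lambda\IE(S\wedge t)}\,dt<\infty,
\end{equation}
then, almost surely, $Y_t\geq q\lambda\IE(S\wedge t)$ for all
sufficiently large~$t$.
\end{theorem}

\begin{proof}
By Markov's inequality,
\[
 \IP[Y_t\leq qm(t)]\leq q^{-qm(t)}\,\IE q^{Y_t}=e^{-\gamma_q m(t)}.
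\]
So~\eqref{eq_old}, with $qm(n+1)$ in place of~$k$, gives
\[
 \IP[Z_n\leq qm(n+1)]\leq e^{m(1)}e^{-\gamma_q m(n+1)}.
\]
The right-hand side is summable, by~\eqref{cond_growth} and the
monotonicity of~$m$. By the Borel--Cantelli lemma, a.s.\ for all
large~$n$ and all $t\in[n,n+1]$ we have
$Y_t\geq Z_n>qm(n+1)\geq qm(t)$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Bez} \textsc{V.~Bezborodov} (2021)
Non-triviality in a totally asymmetric one-dimensional Boolean
percolation model on a half-line. arXiv:2009.00742.

\bibitem{CF} \textsc{K.L.~Chung, W.H.J.~Fuchs} (1951)
On the distribution of values of sums of random variables.
\textit{Mem. Amer. Math. Soc.} \textbf{6}.

\bibitem{Durrett} \textsc{R.~Durrett} (2010)
\textit{Probability: Theory and Examples}, 4th ed.
Cambridge University Press.

\bibitem{FY} \textsc{C.~Foucart, L.~Yuan} (2023)
Extremal shot noise processes and random cutout sets.
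arXiv:2302.03082.

\bibitem{Kellerer} \textsc{H.G.~Kellerer} (2006)
Random dynamical systems on ordered topological spaces.
\textit{Stoch. Dyn.} \textbf{6} (3), 255--300.

\bibitem{Popov} \textsc{S.~Popov} (2024)
On transience of $M/G/\infty$ queues. arXiv:2406.03517.

\bibitem{Zerner} \textsc{M.P.W.~Zerner} (2016)
Recurrence and transience of contractive autoregressive processes and
related Markov chains. arXiv:1608.01394.

\end{thebibliography}

\end{document}
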